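# Distributed Stochastic Optimization Over Signed Random Networks: The Exact Moment Threshold for Unbounded Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random network with signed weights can reach consensus almost surely while its mean square disagreement diverges. We ask which of these networks can run the distributed stochastic subgradient algorithm. For bounded i.i.d. weights and a constant consensus gain, the answer depends only on $\kappa$, the supremum of the orders $p$ for which the $p$th moment of the disagreement contracts. A balanced network solves, in probability, every convex problem whose subgradients grow with exponent $\nu\in[0,1]$ if and only if $\kappa>\nu/(1+\nu)$. Thus bounded subgradients need only consensus, while linear growth needs exactly $\kappa>1/2$. Almost sure convergence of all states needs exactly $\kappa>1$. The sufficient conditions also hold for dependent, non-stationary networks. We further determine the sharp rate exponent for smooth strongly convex costs. In particular, the algorithm can converge when every edge weight has mean zero.

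## I. Introduction

### A. Related work

The distributed subgradient algorithm [2] has been analyzed under increasingly weak conditions on the network. Srivastava and Nedić [3] treated i.i.d. graphs with a connected mean graph. Aghajan and Touri [4] treated dependent stochastic matrices under conditional balance and connectivity. Koloskova et al. [5] assumed mean square contraction over windows of fixed length. Chen, Fradkov, Fu, Fu and Li [1] allowed signed weights, noisy links and linearly growing subgradients, provided that the conditional mean graphs are balanced and jointly connected. Each of these conditions makes the disagreement contract in mean square, after choosing a small gain where necessary. None of them depends on how fast the subgradients grow.

For i.i.d. stochastic matrices, almost sure consensus and consensus in every moment are equivalent [6]. This fails with repulsive links [7] or multiplicative noises [8], and noise alone can produce almost sure consensus [8], [9]. These works concern consensus without cost functions.

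Linear recursions with random coefficients have power tails, as shown by Kesten [10]. Gürbüzbalaban et al. [11] used this to study decentralized SGD with a constant step size and a fixed mixing matrix, where the tails come from the data. The closest antecedent of our mechanism is in statistical physics. Derrida and Hilhorst [12] predicted, and Genovese, Giacomin and Greenblatt [13] proved, that certain random $2\times2$ products with off-diagonal entries of order $\varepsilon$ have a Lyapunov exponent of order $\varepsilon^{2\kappa}$, where $\kappa\in(0,1)$ is Kesten's exponent.

### B. Main contribution

In the simulation of [1], the weights have mean zero at three time instants out of four. Would the algorithm still work if they had mean zero at every instant? More generally, what must a signed network do beyond reaching consensus, and do unbounded subgradients demand more of it?

We answer these questions for a constant gain and no additive link noise. For bounded, balanced i.i.d. networks that reach consensus, the thresholds are as follows.

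| Requirement | Threshold for $\kappa$ |
|---|---|
| Convergence in probability, bounded subgradients | $0$ |
| Convergence in probability, linear growth | $1/2$ |
| Centralized rate, smooth strongly convex costs | $2/3$ |
| Almost sure convergence of all states | $1$ |
| Mean square contraction, as used in earlier work | $2$ |

I. We prove convergence when a single moment of order $p\le2$ contracts, without independence or stationarity (Theorem 3.1).

II. We prove matching converses for every network in the i.i.d. class, including the critical cases (Theorem 3.2), and a matching lower bound on the rate (Theorem 3.3). No irreducibility, density or invertibility assumption is needed.

III. We exhibit working networks whose mean graph has no edges (Corollary 3.1). With independent zero-mean edge weights and a small gain, the triangle solves every problem with linear growth. The complete graph on four nodes solves every problem with bounded subgradients, but fails on a scalar quadratic problem.

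### C. Notations and symbols

$\mathbf 1$: the all-ones vector in $\mathbb R^N$; $e_i$: the coordinate vectors; $P=I-\mathbf 1\mathbf 1^T/N$; $|\cdot|$: the Euclidean or Frobenius norm; $\|\cdot\|$: the spectral norm; $t_+=\max\{t,0\}$; $\mathbb P$: probability; $E_k=E[\,\cdot\,|\mathcal F(k-1)]$ for a filtration $\{\mathcal F(k)\}$; $C$: a constant independent of time, which may change between occurrences.

## II. Problem formulation

A network of $N\ge2$ nodes minimizes $f=\sum_{i=1}^Nf_i$, where each $f_i:\mathbb R^n\to\mathbb R$ is convex. The optimal value is $f^*$ and the solution set is $\mathcal X^*$. Node $i$ runs

$$x_i(k+1)=x_i(k)+c\sum_{j}a_{ij}(k)\big(x_j(k)-x_i(k)\big)-\alpha(k)\big(d_i(k)+\zeta_i(k)\big).\tag{1}$$

Here $c>0$, the initial states are deterministic, and $d_i(k)\in\partial f_i(x_i(k))$ is $\mathcal F(k-1)$-measurable. The real weights $a_{ij}(k)$ and the noises $\zeta_i(k)$ are $\mathcal F(k)$-measurable. A multiplicative link noise $(x_j-x_i)\xi_{ji}$ with scalar $\xi_{ji}$ is covered by replacing $a_{ij}$ with $a_{ij}(1+\xi_{ji})$.

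Let $X(k),d(k),\zeta(k)$ be the $N\times n$ matrices with these rows. Let $W(k)=I-c\mathcal L(k)$, where $\mathcal L(k)$ is the Laplacian of the weights. Then $W(k)\mathbf 1=\mathbf 1$ and

$$X(k+1)=W(k)X(k)-\alpha(k)g(k),\qquad g(k)=d(k)+\zeta(k).$$

Write $\bar x(k)$ for the average state, $\delta(k)=PX(k)$, and

$$\Phi(l,k)=PW(l-1)\cdots W(k),\qquad\Phi(k,k)=P.$$

Since $PW(k)=PW(k)P$, we have $\Phi(l,k)=\Phi(l,j)\Phi(j,k)$ and

$$\delta(k+1)=\Phi(k+1,k)\delta(k)-\alpha(k)Pg(k).\tag{2}$$

The network is *balanced* if $\mathbf 1^TW(k)=\mathbf 1^T$ a.s., as happens for undirected links. It is *conditionally balanced* if $E_k[\mathbf 1^TW(k)]=\mathbf 1^T$ a.s.

**Assumption 2.1** (Problem of order $\nu\in[0,1]$). The set $\mathcal X^*$ is nonempty, and $|d|\le C(1+|x|)^\nu$ for all $i$, $x$ and $d\in\partial f_i(x)$. Moreover, $E_k\zeta(k)=0$ and $E_k|\zeta(k)|^2\le C(1+|X(k)|)^{2\nu}$ a.s.

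The case $\nu=1$ gives the growth conditions of [1]. We say that (1) *solves* a problem almost surely, or in probability, if all $x_i(k)$ converge in that sense to one random vector with values in $\mathcal X^*$.

For $p>0$, the network is *$p$-contracting* if there are $M\ge1$ and $\theta\in(0,1)$ such that

$$E_k\|W(k)\|^p\le M,\qquad E_k\|\Phi(l,k)\|^p\le M\theta^{l-k}\quad\text{a.s.},\quad l\ge k\ge0.\tag{3}$$

The next assumption is used only where stated.

**Assumption 2.2.** The matrices $W(k)$ are bounded and identically distributed, $W(k)$ is independent of $\mathcal F(k-1)$, and the network is $p$-contracting for some $p>0$.

For such networks, submultiplicativity shows that (3) holds if and only if $E\|\Phi(h,0)\|^p<1$ for some $h$. By Jensen's inequality and continuity in $p$, these orders form an **open** interval $(0,\kappa)$. We call $\kappa\in(0,\infty]$ the *index* of the network. If no order contracts, we put $\kappa=0$.

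**Remark 2.1.** The last requirement of Assumption 2.2 is equivalent to almost sure consensus, that is, $\Phi(k,0)\to0$ a.s. One direction follows from the Borel–Cantelli lemma. Conversely, a bounded i.i.d. product that tends to zero a.s. has a negative top Lyapunov exponent [14, Lemma 3.4]. Then $E\ln\|\Phi(h,0)\|<0$ for some $h$, so $E\|\Phi(h,0)\|^p<1$ for small $p$.

Throughout, $\eta(k)$ denotes an i.i.d. sequence uniform on $\{-1,1\}^N$, and $\xi(k)$ an i.i.d. standard Gaussian sequence in $\mathbb R^N$. They are independent of each other and of the network. Our basic example of order one is

$$n=1,\qquad f_i(x)=x^2/2,\qquad\zeta_i(k)=\eta_i(k)x_i(k)+\xi_i(k).\tag{4}$$

As in least squares regression, its gradient noise is affine in the state.

The step sizes are positive and deterministic. We use the following conditions.

- (C1) $\alpha(k)\downarrow0$ and $\sum_k\alpha(k)=\infty$.
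- (C2) $\alpha(k)=O(\alpha(2k))$.

**Remark 2.2.** Under (C1)–(C2), the ratio $\alpha(j)/\alpha(k)$ is bounded above and away from zero for $k/2\le j\le2k$, and $\ln(1/\alpha(k))=O(\ln k)$. Hence $\sum_{j<k}\rho^{k-j}\alpha^b(j)=O(\alpha^b(k))$ for all $\rho\in(0,1)$ and $b>0$.

## III. Main results

### A. The convergence of the algorithm

**Theorem 3.1.** Let Assumption 2.1 and (C1) hold, and let the network be $p$-contracting.

(i) Suppose that $p\in(1,2]$, the network is conditionally balanced, and $\sum_k\alpha^p(k)<\infty$. Then (1) solves the problem almost surely.

(ii) Suppose that $p\in(0,1]$, the network is balanced, and $\sum_k\alpha^{p+q}(k)<\infty$, where $q=\min\{1,p/\nu\}$ and $q=1$ for $\nu=0$. Then (1) solves the problem in probability, and $\bar x(k)$ converges almost surely.

For linear growth, the conditions in (ii) are $\sum\alpha(k)=\infty$ and $\sum\alpha^{2p}(k)<\infty$. They are compatible exactly when $p>1/2$.

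Put $q=0$ in case (i). Fix $x^*\in\mathcal X^*$ and let $R(k)=(1+|\bar x(k)-x^*|^2)^{1/2}$. We use two lemmas. All lemmas are proved in Appendix A.

**Lemma 3.1.** Let Assumption 2.1 and (C1) hold, and let the network be $p$-contracting with $p\le2$. There are $\rho<1$ and $\mathcal F(k-1)$-measurable variables $U(k)$ with $|\delta(k)|^p\le U(k)\le C|\delta(k)|^p$ such that, for large $k$,

$$E_kU(k+1)\le\rho U(k)+C\alpha^p(k)R^p(k).\tag{5}$$

**Lemma 3.2.** In both cases of Theorem 3.1, for large $k$,

$$E_kR^p(k+1)\le(1+C\alpha^{p+q})R^p-\frac pN\alpha R^{p-2}\big(f(\bar x)-f^*\big)+C\alpha^q|\delta|^p,\tag{6}$$

where the right side is evaluated at time $k$.

**Proof of Theorem 3.1.** Let $V(k)=R^p(k)+K\alpha^q(k)U(k)$, with $K$ large. By (5), (6) and the monotonicity of $\alpha$,

$$E_kV(k+1)\le(1+C\alpha^{p+q})V-\frac pN\alpha R^{p-2}\big(f(\bar x)-f^*\big)-\alpha^qU.\tag{7}$$

We use the Robbins–Siegmund theorem [15]: if nonnegative adapted variables satisfy $E_kV(k+1)\le(1+b_k)V(k)-Z(k)$ with $b_k\ge0$ summable, then $V(k)$ converges and $\sum Z(k)<\infty$ a.s. It gives

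$$\sum_k\alpha^q(k)U(k)<\infty\quad\text{a.s.}\tag{8}$$

It also follows that $R(k)$ converges and $\sum_k\alpha(k)(f(\bar x(k))-f^*)<\infty$ a.s.

These conclusions hold simultaneously for all $x^*$ in a countable dense subset of $\mathcal X^*$. By density, almost surely $|\bar x(k)-x^*|$ converges for every $x^*\in\mathcal X^*$. By (C1), the bounded sequence $\bar x(k)$ has a cluster point $z^*\in\mathcal X^*$. Therefore $\bar x(k)\to z^*$ a.s.

In case (i), (8) gives $\delta(k)\to0$ a.s. In case (ii), each $E|X(k)|^p$ is finite by induction, so (7) gives $\sup_kER^p(k)<\infty$. Then (5) gives $E|\delta(k)|^p\to0$. ∎

### B. Necessary and sufficient conditions

**Theorem 3.2.** Let Assumption 2.2 hold and let $\nu\in[0,1]$. Consider step sizes satisfying (C1)–(C2).

(i) For a conditionally balanced network, some choice of step sizes makes (1) solve every problem of order $\nu$ almost surely if and only if $\kappa>1$.

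(ii) For a balanced network, some choice of step sizes makes (1) solve every problem of order $\nu$ in probability if and only if

$$\kappa>\frac{\nu}{1+\nu}.$$

(iii) If the network is balanced and $\kappa\le1/2$, no choice of step sizes makes (1) solve problem (4) in probability.

When the inequality in (i) or (ii) holds, $\alpha(k)=\alpha_0/(k+1)$ works. When it fails, a single problem with bounded i.i.d. noise defeats all step sizes.

The threshold has a simple explanation. One step creates a disagreement of order $\alpha$. The network amplifies it by a factor $t$ with probability about $t^{-\kappa}$, and the average state then moves by $\alpha(\alpha t)^\nu$. Displacements of order one thus occur at rate $\alpha^{\kappa(1+1/\nu)}$, while the algorithm corrects errors at rate $\alpha$.

The next lemma is an elementary substitute for the lower tail bound in [10], and it is stable under perturbations.

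**Lemma 3.3.** Let Assumption 2.2 hold with $\kappa\le1$, and fix $K\ge1$. There are $c_1,C>0$ and $\theta<1$ with the following property for all sufficiently small $a>0$ and all $t\in[1,a^{-K}]$. Put

$$T=\lceil\ln^2a\rceil,\qquad\tau=\min\{m\ge1:\|\Phi(m,0)\|\notin(1/2,t]\},\qquad\sigma=\min\{\tau,T\}.$$

Then $\mathbb P(\sigma>m)\le C\theta^m$. Moreover, for any random matrices $H_j$ with $\|H_j\|\le Ka$,

$$\mathbb P\big(\|P(W(\sigma-1)+H_{\sigma-1})\cdots(W(0)+H_0)\|\ge t/2\big)\ge c_1t^{-\kappa}.$$

The following lemma adds these probabilities over a time window. It loses only a constant factor, which is needed in the critical cases.

**Lemma 3.4.** Let Assumption 2.2 hold with $\kappa\le1$, and fix $\beta\ge0$ and $K\ge1$. There are $a_*,c_*>0$ with the following property.

Let $r\in(0,1]$, let $L\ge1$ be an integer, and let $a_s>0$ be deterministic. Put $T_s=\lceil\ln^2a_s\rceil$ and $L'=\max_{s<L}(s+T_s+1)$. Suppose that, for $0\le s<L$,

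$$a_s\le a_*,\qquad a_s^{1+\beta}\le r,\qquad K^{-1}\le a_j/a_s\le K\quad(s\le j\le s+T_s+1).\tag{9}$$

Let $v(0)$ be independent of $\{W(s),\eta(s)\}_{s\ge0}$, let $\mu\in\{0,1\}$, and let

$$v(s+1)=(W(s)-\mu a_sI)v(s)-a_s\operatorname{diag}(u(s))\eta(s),\tag{10}$$

where either $u\equiv\mathbf 1$ or $u\equiv v$. If $\mathbb P(\min_i|u_i(s)|\ge1/2)\ge3/4$ for all $s<L$, then

$$\mathbb P\Big(\max_{s\le L'}a_s^\beta|Pv(s)|>r\Big)\ge c_*\min\Big\{1,\ r^{-\kappa}\sum_{s<L}a_s^{\kappa(1+\beta)}\Big\}.\tag{11}$$

**Lemma 3.5.** Consider problem (4) on a balanced network under Assumption 2.2 and (C1)–(C2). Let $l=l(k)$ be the largest index with $\sum_{j=l}^{k-1}\alpha(j)\ge1/8$. There are $c_2,r_0>0$ such that, for large $k$:

(a) $\mathbb P\big(N|\bar x(k)|\ge\sqrt{\alpha(k)}/8\big)\ge c_2$;

(b) if $\kappa\le1$ and $\alpha^2(l)\le r\le r_0$, then

$$\mathbb P\big(N|\bar x(k)|\ge r\big)\ge c_2\min\Big\{1,\ r^{-\kappa}\sum_{j=l}^{k-1}\alpha^{2\kappa}(j)\Big\}.$$

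**Proof of Theorem 3.2.** *Sufficiency.* In (i), apply Theorem 3.1 with $1<p<\min\{\kappa,2\}$. In (ii), choose $\nu/(1+\nu)<p<\min\{\kappa,1\}$. Then $p+q>1$, and Theorem 3.1 applies again.

*Necessity in (i).* Let $\kappa\le1$. Take $n=1$, $f_i(x)=\mu x^2/2$ and $\zeta=\eta$. The choice $\mu=0$ has every order $\nu$, and $\mu=1$ is a strongly convex example of order one.

The process $v(s)=X(l+s)$ satisfies (10) with $a_s=\alpha(l+s)$ and $u\equiv\mathbf 1$. For large $l$, Remark 2.2 gives (9) with $\beta=0$ and $r=1$. Since $\sum\alpha^\kappa(k)=\infty$, Lemma 3.4 gives $\mathbb P(\sup_{k\ge l}|\delta(k)|>1)\ge c_*$ for all large $l$. Hence $\delta(k)$ does not tend to zero a.s.

*Necessity in (ii).* Let $\kappa\le\nu/(1+\nu)$, so that $\nu>0$. Put $\beta=1/\nu$, and note that $\kappa(1+\beta)\le1$. Take $n=2$ and

$$f_i(y,z)=\frac{(|y|+z)_+^{1+\nu}}{1+\nu},\qquad\zeta(k)=(P\eta(k),0),\qquad x_i(0)=(0,-1).$$

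This problem has order $\nu$. With $h_i=(|y_i|+z_i)_+$, the subgradient at node $i$ is $(s_ih_i^\nu,h_i^\nu)$ for some $|s_i|\le1$. By balance,

$$|\bar y(k+1)-\bar y(k)|\le\bar z(k)-\bar z(k+1)=\frac{\alpha(k)}N\sum_ih_i^\nu(k).\tag{12}$$

Thus $\bar z$ is nonincreasing and $|\bar y|+\bar z\le-1$ at all times. It follows that $h_i\le(\sqrt2|\delta|-1)_+$, and hence $|d(k)|\le C|\delta(k)|$.

Choose $p<\kappa$ with $p(2+\beta)>\kappa(1+\beta)$. Since $|g|\le C(1+|\delta|)$, inequality (A.1) below and Remark 2.2 give $E|\delta(k)|^p\le C\alpha^p(k)$. Define $v(k+1)=W(k)v(k)-\alpha(k)\eta(k)$ with $v(0)=0$, and put $\varepsilon(k)=Py(k)-Pv(k)$. By (2),

$$E|\varepsilon(k)|^p\le\sum_{j<k}M\theta^{k-j-1}\alpha^p(j)E|d(j)|^p\le C\alpha^{2p}(k).$$

For large $l$, put $a_s=\alpha(l+s)$ and choose $L$ with $\sum_{s<L}a_s^{\kappa(1+\beta)}\in[1,2]$. The same sum up to $L'$ is at most $3$, because $a^{\kappa(1+\beta)}\ln^2a\to0$ as $a\to0$. Markov's inequality gives

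$$\mathbb P\Big(\max_{s\le L'}a_s^\beta|\varepsilon(l+s)|>\tfrac12\Big)\le C\sum_{s\le L'}a_s^{p(2+\beta)}\longrightarrow0\qquad(l\to\infty).$$

Apply Lemma 3.4 to $v(l+s)$ with $r=1$, and let $l\to\infty$. With probability at least $c_*$, we obtain $|Py(k)|\ge\alpha^{-\beta}(k)/2$ for infinitely many $k$.

Suppose that $\bar z$ is bounded on a path in this event. For infinitely many $k$,

$$\sum_ih_i(k)\ge|Py(k)|+N\bar z(k)\ge\alpha^{-\beta}(k)/4.$$

Since $\sum h_i^\nu\ge(\sum h_i)^\nu$, the decrement in (12) is then at least $1/(4N)$ infinitely often, a contradiction. Hence $\bar z(k)\to-\infty$ with positive probability, which rules out convergence in probability.

*Part (iii).* Use Lemma 3.5(b) with $r=r_0$. For large $k$, the sum there is at least $\sum_{j=l}^{k-1}\alpha(j)\ge1/8$. So $\bar x(k)$ does not converge in probability to the unique minimizer $0$. ∎

### C. Special cases

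Suppose that all weights have mean zero. Then $E\Phi(h,0)=P$, so $\kappa\le1$ for every gain. No condition that implies mean square contraction can cover these networks.

**Corollary 3.1.** Let $w$ be a bounded random variable with mean zero and positive variance. Let the graphs be i.i.d. in time, and let $c$ be sufficiently small.

(i) If $\mathcal L(k)=w(k)\mathcal L_0$, where $w(k)$ are copies of $w$ and $\mathcal L_0$ is the Laplacian of any connected undirected graph, then $\kappa=1$.

(ii) If $a_{ij}(k)=a_{ji}(k)$, $i<j$, are independent copies of $w$, then:

- for $N=3$, $\kappa\to2/3$ as $c\to0$;
- for $N=4$, $0<\kappa\le1/2$;
- for $N\ge5$, $\kappa\le1/2$.

Consequently, the networks in (i) and the triangle solve every problem of order one in probability. The four-node network solves every problem of order zero in probability, but does not solve (4).

The proof is in Appendix B. The consensus mechanism in (i) is a discrete-time version of the one in [8], [9].

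### D. Discussion on the assumptions

**Remark 3.1.** For a small constant gain, the graph conditions of [1] imply (3) with $p=2$, by the block estimate in Appendix B of that paper. Theorem 3.1(i) obtains the same conclusion from any $p>1$. It does not cover the additive link noises of [1], which require a vanishing gain.

**Remark 3.2.** For $p<1$, balance cannot be weakened to conditional balance. Take $N=2$, $a_{12}=0$ and $a_{21}(k)=w(k)$, with $c$ small. This network is conditionally balanced and has $\kappa=1$, but node 1 receives no information about $f_2$.

**Remark 3.3.** The means of the states can have the wrong limits. On the triangle of Corollary 3.1, take $f_i(x)=(x-b_i)^2/2$, $\zeta=0$ and $\alpha(k)=\alpha_0/(k+1)$. Since $EW(k)=I$, we have $Ex_i(k)\to b_i$. Nevertheless, $x_i(k)\to(b_1+b_2+b_3)/3$ in probability.

**Remark 3.4.** In Theorem 3.1(ii), each node can extract an almost surely convergent estimate. Let $\Pi$ be the projection onto the unit ball, and set $\hat x_i(k+1)=\hat x_i(k)+\alpha(k)\Pi(x_i(k)-\hat x_i(k))$. For large $k$, the error $D(k)=|\hat x_i(k)-z^*|$ satisfies

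$$D(k+1)\le D-\alpha\min\{1,D\}+\alpha|\bar x-z^*|+\alpha\min\{2,|\delta|\}.$$

The third term is $o(\alpha)$ and the last is summable by (8). Hence $D(k)\to0$ a.s.

### E. Convergence rates for strongly convex costs

**Theorem 3.3.** Let the network be balanced and let $\alpha(k)=\alpha_0(k+1)^{-\gamma}$ with $\gamma\in(0,1]$.

(i) Let Assumption 2.1 hold, let the $f_i$ have Lipschitz gradients, and let $f/N$ be $\mu$-strongly convex. If $\gamma=1$, assume $\mu\alpha_0\ge2$. If the network is $p$-contracting with $p\in(1/2,1]$, then

$$\big(E|x_i(k)-x^*|^p\big)^{1/p}=O\big(\alpha(k)^{\min\{1/2,\ 2-1/p\}}\big).$$

(ii) If Assumption 2.2 holds with $\kappa>1/2$, then for problem (4) there is $c_3>0$ such that

$$\liminf_{k\to\infty}\mathbb P\Big(|\bar x(k)|\ge c_3\,\alpha(k)^{\min\{1/2,\ 2-1/\kappa\}}\Big)>0.$$

Thus the supremum of the guaranteed exponents is $\min\{1/2,2-1/\kappa\}$. The centralized order $\sqrt{\alpha(k)}$ is attained when $\kappa>2/3$ and is lost when $\kappa<2/3$. The proof is in Appendix C.

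## IV. An example with exact gradients

Failure below $1/2$ can occur with no gradient noise at all. Let $N=2$ and $a_{12}=a_{21}$. Let $w(k)=1-2ca_{12}(k)$ be i.i.d., equal to $4$ with probability $2/3$ and to $1/32$ otherwise. Then $E\ln w<0$ and $E\sqrt w>1$, so $0<\kappa<1/2$. In particular, the network reaches average consensus exponentially fast almost surely.

Take $f_1=x^2/2$, $f_2=3x^2/2$, $\zeta=0$ and $x_1(0)=x_2(0)=1$. Let the step sizes satisfy (C1)–(C2) and $\alpha(0)\le1/64$. Each node alone would converge to the common minimizer $0$. We show that together they satisfy $\bar x(k)\to\infty$ a.s.

With $y=(x_1-x_2)/2$, the recursion is

$$\bar x(k+1)=(1-2\alpha)\bar x+\alpha y,\qquad y(k+1)=(w-2\alpha)y+\alpha\bar x.$$

All coefficients are nonnegative, as in the model of [12]. Divide time into consecutive blocks. The block starting at $k$ has length $m+2$, where $m=\lceil2.1\log_3(1/\alpha(k))\rceil$. Call it successful if $w(k+1)=\dots=w(k+m)=4$. For large $k$, success gives

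$$\bar x(k+m+2)\ge3^m\alpha(k)\alpha(k+m+1)\bar x(k)\ge e\,\bar x(k),$$

and has probability $\pi=(2/3)^m\ge\alpha(k)^{0.8}$. In any block, $\ln\bar x$ decreases by at most $3(m+2)\alpha(k)=o(\pi)$.

The numbers $(m+2)\alpha(k)$ have an infinite sum over the blocks, so the probabilities $\pi$ do too. By the strong law for independent events, the number of successes is a.s. asymptotic to the sum of their probabilities. Hence $\ln\bar x\to\infty$ a.s.

## V. Conclusions

For bounded, balanced i.i.d. networks that reach consensus, one moment index determines which convex problems the algorithm solves. Linear growth of the subgradients raises the threshold from $0$ to $1/2$, and connectivity of the mean graph is unnecessary. Converses for dependent graph sequences and the case of vanishing gains remain open.

## Appendix A. Proofs of the lemmas in Section III

**Proof of Lemma 3.1.** Choose $\theta_1\in(\theta,1)$ and define

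$$U(k)=\sum_{l\ge k}\theta_1^{k-l}E_k|\Phi(l,k)\delta(k)|^p.$$

The two-sided bound follows from the term $l=k$ and (3). For every $\epsilon>0$, we have $|a+b|^p\le(1+\epsilon)|a|^p+C_\epsilon|b|^p$. Insert (2) into $U(k+1)$ and use the tower property. Since $g(k)$ is $\mathcal F(k)$-measurable, (3) gives

$$E_kU(k+1)\le(1+\epsilon)\theta_1U(k)+C\alpha^p(k)E_k|g(k)|^p.\tag{A.1}$$

Fix $\epsilon$ with $(1+\epsilon)\theta_1<1$. Assumption 2.1 gives $E_k|g|^p\le C(R^p+|\delta|^p)$. The term $C\alpha^p|\delta|^p$ is absorbed for large $k$, which proves (5). ∎

**Proof of Lemma 3.2.** Assume $\alpha\le1$. Write $e=\bar x-x^*$, $\bar d=N^{-1}\sum d_i$ and $\Delta=\bar x(k+1)-\bar x(k)$. In both cases $E_k\Delta=-\alpha\bar d$.

Convexity gives $d_i^Te\ge f_i(x_i)-f_i(x^*)-|d_i||\delta|$ and $f_i(x_i)\ge f_i(\bar x)-CR|\delta|$. Together with Assumption 2.1, this yields

$$e^T\bar d\ge\frac{f(\bar x)-f^*}N-C(R+|\delta|)|\delta|,\qquad f(\bar x)-f^*\le CR^2.\tag{A.2}$$

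On $\{|\delta|>R\}$, we therefore have $\alpha R^{p-2}(f(\bar x)-f^*)\le C\alpha^q|\delta|^p$. On that event it suffices to prove

$$E_kR^p(k+1)\le(1+C\alpha^{p+q})R^p+C\alpha^q|\delta|^p.\tag{A.3}$$

*Case (i).* Here $N\Delta^T=\mathbf 1^TW\delta-\alpha\mathbf 1^Tg$, so $E_k|\Delta|^p\le C(|\delta|^p+\alpha^pR^p)$. The function $(1+|e|^2)^{p/2}$ has a $(p-1)$-Hölder gradient. Hence

$$E_kR^p(k+1)\le(1+C\alpha^p)R^p-p\alpha R^{p-2}e^T\bar d+C|\delta|^p.$$

If $|\delta|\le R$, use (A.2) and $\alpha R^{p-1}|\delta|\le(\alpha R)^{p-1}|\delta|\le\alpha^pR^p+|\delta|^p$ to obtain (6). If $|\delta|>R$, then $R^{p-2}|e^T\bar d|\le CR^{p-1}|\delta|\le C|\delta|^p$, which gives (A.3).

*Case (ii).* By balance, $E_k|\Delta|^2\le C\alpha^2(R+|\delta|)^{2\nu}$. If $|\delta|\le R$, concavity of $t^{p/2}$ gives

$$E_kR^p(k+1)\le(1+C\alpha^2)R^p-p\alpha R^{p-2}e^T\bar d.$$

Now (6) follows from (A.2), the bound $R^{p-1}|\delta|\le|\delta|^p$, and $p,q\le1$.

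If $|\delta|>R$, use $R\ge1$ and $p\le q\le1$ to get

$$R^p(k+1)-R^p\le\min\{|\Delta|,|\Delta|^p\}\le|\Delta|^q.$$

Since $|\delta|>1$ and $\nu q\le p$, we have $E_k|\Delta|^q\le C\alpha^q|\delta|^{\nu q}\le C\alpha^q|\delta|^p$. This gives (A.3). ∎

**Proof of Lemma 3.3.** Write $\Phi_m=\Phi(m,0)$, and let $B\ge1$ bound $\|W(0)\|$. Fix $p<\kappa$ with $p>K(\kappa-p)$. By (3),

$$\mathbb P(\tau>m)\le\mathbb P(\|\Phi_m\|>1/2)\le2^pM\theta^m.$$

Also $\|\Phi_m\|\le Bt$ for $m\le\tau$.

We claim that $\lambda:=E\|\Phi_\tau\|^\kappa\ge1$. Restart the product at $\tau$ and repeat the stopping rule. The resulting blocks are i.i.d., so submultiplicativity gives

$$E\sup_m\|\Phi_m\|^\kappa\le(Bt)^\kappa\sum_{j\ge0}\lambda^j.$$

Since $\Phi_m\to0$ a.s., the inequality $\lambda<1$ would give $E\|\Phi_m\|^\kappa\to0$ by dominated convergence. This is impossible, because the network is not $\kappa$-contracting. Therefore

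$$1\le\lambda\le2^{-\kappa}+(Bt)^\kappa\,\mathbb P(\|\Phi_\tau\|>t).\tag{A.4}$$

Next, let $\Gamma_m=W(m-1)\cdots W(0)$. We have $\Gamma_{m+1}-\Gamma_m=(W(m)-I)\Phi_m$. As $p\le1$, it follows that $M_1:=\sup_mE\|\Gamma_m\|^p<\infty$.

Let $\Psi_m=(W(m-1)+H_{m-1})\cdots(W(0)+H_0)$ and expand the product. A term with $j$ perturbations has norm at most $(Ka)^j$ times the norms of $j+1$ independent, possibly empty, products of the matrices $W$. For $m\le T$ and small $a$, this gives

$$E\|\Psi_m-\Gamma_m\|^p\le M_1\big[(1+M_1K^pa^p)^m-1\big]\le CTa^p.$$

Since $t\le a^{-K}$,

$$\mathbb P(\tau>T)+\mathbb P\Big(\max_{m\le T}\|\Psi_m-\Gamma_m\|>t/2\Big)\le C\big(\theta^Ta^{-K\kappa}+T^2a^{p-K(\kappa-p)}\big)t^{-\kappa}.$$

The factor in parentheses tends to zero as $a\to0$. Outside these two events, $\|\Phi_\tau\|>t$ implies $\|P\Psi_\sigma\|\ge t/2$. The result follows from (A.4). ∎

**Proof of Lemma 3.4.** For $s<L$, put $t_s=8\sqrt NK^\beta r\,a_s^{-1-\beta}$. If $a_*$ is small, then $1\le t_s\le a_s^{-2-\beta}$. Apply the stopping rule of Lemma 3.3 to $W(s+1),W(s+2),\dots$, with $a=a_s$ and $t=t_s$. Call the result $\sigma_s$, and put $s^+=s+1+\sigma_s\le L'$.

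The vector $v(s^+)$ is an affine function of $v(s+1)$, with coefficients determined by $\{W(j),\eta(j)\}_{j>s}$. Its linear part $\Psi^{(s)}$ is a product of matrices $W(j)+H_j$ with $\|H_j\|\le2Ka_s$. By Lemma 3.3, applied with the constant $2K+2+\beta$, we have $\|P\Psi^{(s)}\|\ge t_s/2$ with probability at least $c_1t_s^{-\kappa}$. On this event, choose $i$ with $|P\Psi^{(s)}e_i|\ge t_s/(2\sqrt N)$.

If $|u_i(s)|\ge1/2$, reversing the sign of $\eta_i(s)$ moves $Pv(s^+)$ by at least $a_st_s/(2\sqrt N)$. So for at least one of the two signs,

$$|Pv(s^+)|\ge\frac{a_st_s}{4\sqrt N}\ge2r\,a_{s^+}^{-\beta}.$$

Let $A_s=\{a_{s^+}^\beta|Pv(s^+)|>r\}$. Let $\mathcal G_s$ be generated by $v(0)$ and $\{W(j),\eta(j)\}_{j<s}$. By independence,

$$\mathbb P(A_s\mid\mathcal G_s)\ge\tfrac12c_1t_s^{-\kappa}\quad\text{on }\{\min_i|u_i(s)|\ge1/2\}.\tag{A.5}$$

With the tail constants of Lemma 3.3, choose an integer $h$ such that $\sum_{m\ge1}C\theta^{mh-1}\le1/4$. Let $J$ be the set of multiples of $h$ in $[0,L)$. For $s\in J$, let $D_s\in\mathcal G_s$ be the event that all of the following hold:

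- $\min_i|u_i(s)|\ge1/2$;
- $a_j^\beta|Pv(j)|\le r$ for all $j\le s$;
- $j^+\le s$ for all $j\in J$ with $j<s$.

The last two requirements make the events $A_s\cap D_s$, $s\in J$, disjoint. All of them lie in the event $\Omega_0$ on the left side of (11).

If $\mathbb P(\Omega_0)\ge1/4$, we are done. Otherwise $\mathbb P(D_s)\ge3/4-1/4-1/4$, and (A.5) gives

$$\mathbb P(\Omega_0)\ge\frac{c_1}8\sum_{s\in J}t_s^{-\kappa}.$$

Decrease $a_*$ so that $T_s\ge h$. By (9), the sum over $J$ is then at least a fixed fraction of the sum over all $s<L$. This proves (11). ∎

**Proof of Lemma 3.5.** Fix a large $k$ and reverse time by setting

$$a_s=\alpha(k-1-s),\qquad\widetilde W(s)=W(k-1-s)^T,\qquad\tilde\eta(s)=\eta(k-1-s),\qquad L=k-l.$$

By (C1), $l(k)\to\infty$ and $\sum_{s<L}a_s\in[1/8,1/4]$. By balance, $\widetilde W$ is again a balanced network. Its products $\widetilde\Phi$ are transposes of products $\Phi$, so it has the same index.

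Let $v(0)=\mathbf 1$ and

$$v(s+1)=\big(\widetilde W(s)-a_sI-a_s\operatorname{diag}\tilde\eta(s)\big)v(s).$$

This is (10) with $u\equiv v$. Unrolling the algorithm gives

$$N\bar x(k)=v(k)^TX(0)-\sum_{s<k}a_sv(s)^T\xi(k-1-s).$$

Given the network and $\eta$, this variable is Gaussian with variance $S=\sum_{s<k}a_s^2|v(s)|^2$. A Gaussian variable exceeds its standard deviation in absolute value with probability at least $0.3$. Hence

$$\mathbb P(N|\bar x(k)|\ge r)\ge0.3\,\mathbb P(S>r^2).\tag{A.6}$$

It remains to treat $r\le r_0$ with $\mathbb P(S>r^2)<1/8$. Let $I_j$ be the indicator of $\sum_{i\le j}a_i^2|v(i)|^2\le r^2$. Let $b_s=\prod_{j<s}(1-a_j)$, so that $b_s\ge3/4$ for $s<L$. On $\{S\le r^2\}$, for $s<L$,

$$\frac{\mathbf 1^Tv(s)}N-b_s=-\frac1N\sum_{j<s}\frac{b_s}{b_{j+1}}I_ja_j\tilde\eta(j)^Tv(j),$$

$$Pv(s)=-\sum_{j<s}\widetilde\Phi(s,j+1)\,I_ja_j\big(I+\operatorname{diag}\tilde\eta(j)\big)v(j).$$

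The first right side is a sum of martingale differences, and its second moment is at most $r^2$. In the second, each matrix $\widetilde\Phi$ acts on a vector of norm at most $2r$. For fixed $p<\min\{\kappa,1\}$, its $p$th moment is therefore at most $Cr^p$.

If $r_0$ is small, both right sides have norm at most $1/8$ outside an event of probability $1/8$. Thus

$$\mathbb P\Big(S\le r^2,\ \min_iv_i(s)\ge\tfrac12\Big)\ge\tfrac34,\qquad s<L.\tag{A.7}$$

For (a), inequality (A.7) implies

$$r^2\ge E\big[S\,1_{\{S\le r^2\}}\big]\ge\tfrac3{16}\sum_{s<L}a_s^2\ge\tfrac3{128}\alpha(k).$$

This is false for $r=\sqrt{\alpha(k)}/8$. So $\mathbb P(S>r^2)\ge1/8$ for that $r$, and (A.6) gives (a).

For (b), apply Lemma 3.4 with $\beta=1$. Remark 2.2 and $r\ge\alpha^2(l)$ give (9) and $L'<k$, and (A.7) gives the remaining hypothesis. The event in (11) implies $S>r^2$, so (A.6) gives (b). ∎

## Appendix B. Proof of Corollary 3.1

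(i) On $\mathbf 1^\perp$, the matrices $W(k)$ have a common orthonormal eigenbasis. The eigenvalues are $1-c\lambda w(k)$, where $\lambda$ ranges over the positive eigenvalues of $\mathcal L_0$. For small $c$ they are positive and nonconstant, with mean one. By strict concavity, their $p$th moments are less than one for every $p<1$. Hence $\kappa=1$.

(ii) We use homogeneous Lyapunov functions, as in [16]. Rescale so that $Ew^2=1$. Let $b$ range over the vectors $e_i-e_j$, $i<j$. For a smooth function $V$ on $\mathbf 1^\perp\setminus\{0\}$, Taylor's formula gives, uniformly on the unit sphere,

$$EV(Wu)=V(u)+c^2\mathcal AV(u)+O(c^3),\qquad\mathcal AV(u)=\tfrac12\sum_b(b^Tu)^2\,b^T\nabla^2V(u)\,b.$$

Let $V$ be positive and homogeneous of degree $p$, so that it is comparable to $|u|^p$. If $\mathcal AV<0$ on the sphere, then $EV(\Phi(k,0)u)$ decays geometrically for small $c$, so $\kappa>p$. If $\mathcal AV>0$ on the sphere, this expectation is nondecreasing, so $\kappa\le p$.

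For a unit vector $u\perp\mathbf 1$, we have $\sum_b(b^Tu)^2=N$ and $Q:=\sum_b(b^Tu)^4=N\sum_iu_i^4+3$. Hence

$$\mathcal A|u|^p=\tfrac p2\big(2N-(2-p)Q\big),\qquad\mathcal A\ln|u|=N-Q.\tag{B.1}$$

*The case $N=3$.* Here $\sum u_i^4=1/2$, so $Q=9/2$ and $\mathcal A|u|^p=\tfrac94p(p-\tfrac23)$. Thus $\kappa\to2/3$.

*The case $N\ge5$.* Let $a=\max_iu_i^2\le(N-1)/N$. Then $\sum u_i^4\le1/2$ if $a\le1/2$, and $\sum u_i^4\le a^2+(1-a)^2$ otherwise. In both cases $Q\le N+1+2/N<4N/3$. So $\mathcal A|u|^{1/2}>0$ and $\kappa\le1/2$.

*The case $N=4$.* Use the orthonormal coordinates

$$y=\tfrac12(u_1+u_2-u_3-u_4,\ u_1-u_2+u_3-u_4,\ u_1-u_2-u_3+u_4).$$

The six vectors $b$ become $e_i\pm e_j\in\mathbb R^3$, $i<j$. Put $G=|y|^{-4}\sum_{i<j}y_i^2y_j^2\in[0,1/3]$. Then $Q=4+4G$, and on the sphere (B.1) becomes

$$\mathcal A|y|^{1/2}=\tfrac12(1-3G)\ge0,\qquad\mathcal A\ln|y|=-4G\le0.$$

We perturb both functions to make the inequalities strict.

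The first expression vanishes only at $(\pm1,\pm1,\pm1)/\sqrt3$. These points minimize

$$F=|y|^{1/2}(1-3G)=\tfrac12|y|^{-7/2}\sum_{i<j}(y_i^2-y_j^2)^2,$$

so every term of $\mathcal AF$ is nonnegative there. At $(1,1,1)/\sqrt3$, the term with $b=(1,1,0)$ is positive, and the other points follow by symmetry. By compactness, $\mathcal A(|y|^{1/2}+\epsilon F)>0$ on the sphere for small $\epsilon>0$. Hence $\kappa\le1/2$.

The second expression vanishes only at $\pm e_i$, which minimize $G$. For $b=(1,1,0)$, we have $G(e_1+tb)=t^2+O(t^3)$. By symmetry, $\mathcal AG>0$ at all these points. Thus $\ell=\ln|y|-\epsilon G$ satisfies $\mathcal A\ell<0$ on the sphere for small $\epsilon>0$. The function $e^{p\ell}$ is homogeneous of degree $p$, and

$$\mathcal Ae^{p\ell}=pe^{p\ell}\big(\mathcal A\ell+O(p)\big)<0$$

on the sphere for small $p$. Hence $\kappa>0$.

The remaining assertions follow from Theorem 3.2. ∎

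## Appendix C. Proof of Theorem 3.3

(i) Let $e=\bar x-x^*$, $Z=\alpha+|e|^2$ and $Y=Z^{p/2}$. By balance and Lipschitz continuity,

$$e(k+1)=e-\alpha\nabla f(\bar x)/N-\alpha\bar\zeta-\alpha r,\qquad|r|\le C|\delta|,$$

where $\bar\zeta$ is the average noise. Strong convexity and Assumption 2.1 give, for large $k$,

$$E_k\big|e-\alpha\nabla f(\bar x)/N-\alpha\bar\zeta\big|^2\le(1-\mu\alpha)|e|^2+C\alpha^2(1+|\delta|^2).$$

Since $\alpha$ decreases, Minkowski's inequality yields

$$\big(E_kZ(k+1)\big)^{1/2}\le\big((1-\mu\alpha)Z+C\alpha^2\big)^{1/2}+C\alpha|\delta|.$$

Apply Jensen's inequality, subadditivity of $t^p$, and the tangent bound for $t^{p/2}$ at $Z\ge\alpha$. This gives

$$E_kY(k+1)\le(1-p\mu\alpha/2)Y+C\alpha^{1+p/2}+C\alpha^p|\delta|^p.$$

Put $V=Y+K\alpha^pU$ with $K$ large, and $\omega=\min\{p/2,2p-1\}$. Using (5), $R^p\le1+Y$ and $\alpha^{2p}=o(\alpha)$, we obtain for large $k$

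$$EV(k+1)\le\big(1-p\mu\alpha(k)/3\big)EV(k)+C\alpha^{1+\omega}(k).$$

The assumptions on the step sizes give $\alpha^\omega(k+1)\ge(1-p\mu\alpha(k)/4)\alpha^\omega(k)$ for large $k$. By induction, $EV(k)=O(\alpha^\omega(k))$. Then (5) and Remark 2.2 give $EU(k)=O(\alpha^p(k))$. Since $|x_i-x^*|^p\le Y+U$, part (i) follows.

(ii) For $\kappa\ge2/3$, use Lemma 3.5(a). For $1/2<\kappa<2/3$, take $r=\alpha(k)^{2-1/\kappa}$ in Lemma 3.5(b). The bounds $\sum_{j=l}^{k-1}\alpha(j)\le1/4$ and $\alpha(j)\ge\alpha_0/(j+1)$ give $k=O(l)$. Hence $\alpha^2(l)\le r\le r_0$ for large $k$. Finally,

$$r^{-\kappa}\sum_{j=l}^{k-1}\alpha^{2\kappa}(j)\ge\alpha(k)^{1-2\kappa}\,\alpha(k)^{2\kappa-1}\sum_{j=l}^{k-1}\alpha(j)\ge\frac18.\qquad∎$$
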